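\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bS}{\mathbf{S}}

\begin{document}

\title{A Short Proof of the Performance Bounds of Gaussian Statistical Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short and self-contained proof is given of the main result of Yu and Sapiro on \textit{statistical compressed sensing} (SCS): from $\mathcal{O}(k)$ random measurements of a Gaussian signal, with overwhelming probability, the optimal linear decoder has an average error bounded by a multiple of the best $k$-term linear approximation error. The proof rests on two observations. First, the decoding error lies in the null space of the sensing matrix and has no more variance than the signal in any direction. Second, a matrix that distorts one vector of a $d$-dimensional subspace distorts, by at least half as much, a fraction $3^{-d}$ of a ball in that subspace. No auxiliary decoder, null space property, covering net, or result from random matrix theory is needed. The bounds are also stronger than the original ones. A decay assumption that had only been checked numerically is removed, the $l_1$ constant no longer grows like $k^{1/2}$, and for Gaussian and Bernoulli matrices the failure probability no longer depends on the signal dimension. The companion bound for \textit{any} sensing matrix follows from the first observation alone, with its constant divided by four, which is best possible.
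\end{abstract}

\section{Introduction}

In compressed sensing (CS), a signal $\bx\in\mathbb{R}^N$ is observed through an \textit{encoder} $\Phi\in\mathbb{R}^{M\times N}$ with $M\ll N$, and a \textit{decoder} $\Delta$ estimates it from $\Phi\bx$. The usual benchmark for the error $\bx-\Delta(\Phi\bx)$ is the error made by keeping $k$ coefficients of the signal. Under sparse models, random matrices with $\mathcal{O}(k\log(N/k))$ rows and nonlinear decoders meet this benchmark up to a constant~\cite{CRT,CDD,Donoho}.

Yu and Sapiro~\cite{YS} introduced \textit{statistical compressed sensing} (SCS), in which the signal is random and the error is averaged over its distribution. Their main result compares the error of the optimal decoder for a Gaussian signal with that of the best $k$-term linear approximation, and comes in two forms. In the first, $\Phi$ has a \textit{linear} restricted isometry property (RIP) of order $2k$ with constant $\delta$, and the ratio of the average $l_1$ errors is at most $2(1+k^{1/2}\frac{1+\delta}{1-\delta})$. Random matrices that obey a concentration inequality have this property with probability at least $1-2Ne^{-c_2M}$ when $k\le c_1M$~\cite[Sec.~II-E]{YS}. In the second, $\Phi$ is arbitrary, and the ratio of the mean square errors (MSEs) is at most $4(1+b_K/a_K)$, where $a_K$ and $b_K$ are computable constants~\cite[Thm.~7]{YS}.\footnote{Numbers refer to the arXiv version of~\cite{YS}. As in the theorems of that paper, the benchmark throughout is the \textit{linear} approximation. The comparison with nonlinear approximation is carried out there by simulation.} Both arguments adapt~\cite{CDD}, passing through a null space property and an auxiliary decoder. The first also imports a covering argument from~\cite{BDDW}, and assumes that the coordinates of the error decay on average, which is checked by Monte Carlo simulation.

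The closest other work belongs to randomized linear algebra. The error covariance of Gaussian SCS is the residual of a Nystr\"om approximation, and its trace is the squared Frobenius error of a randomized SVD~\cite{Gittens}. That error is controlled by the structural inequality of~\cite{BMD,HMT}, whose short proof compares the optimal approximation with one built from the pseudo-inverse of a block of $\Phi$; see~\cite{EKN} for a recent account. A bound on this random pseudo-inverse is then required. It comes from inverse Wishart moments for Gaussian matrices~\cite{HMT}, where sharp results are now known~\cite{EW}, and from a subspace embedding or injection theorem for other matrices~\cite{CEMT,Woodruff}. Combined with a covering net, this is the shortest earlier route we know to an MSE bound for all the random matrices considered in~\cite{YS}.

The present paper shortens both the deterministic and the probabilistic half of these arguments. Section~\ref{sec:decoder} bounds the error of the optimal decoder directly, so that no competing decoder has to be constructed or analyzed. Section~\ref{sec:bounds} deduces the first form of the result, with the $l_1$ constant $1+\frac12\frac{1+\delta}{1-\delta}$ and no decay assumption. The covering net is replaced there by a single random test vector. Section~\ref{sec:expect} deduces the second form, with the constant $1+b_K/a_K$. Apart from the textbook formula for a Gaussian conditional mean, the references serve only for credit and comparison.

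\section{Performance Bounds for a Gaussian Model}

Signals are assumed to follow $\mathcal{N}(\bzero,\bS)$, where $\bS=\mathrm{diag}(\lambda_1,\ldots,\lambda_N)$ and $\lambda_1\ge\cdots\ge\lambda_N\ge0$. A general Gaussian, with covariance $\bB\bS\bB^T$ and $\bB$ orthogonal, is brought to this form by centering it and replacing $\Phi$ with $\Phi\bB$. All the probability estimates below are unaffected by this replacement.

The columns of $\Phi$ are denoted by $\phi_n$. For an index set $H$, the vector $\bx_H$ equals $\bx$ on $H$ and zero on the complement $H^C$. Throughout, $1\le k\le N$ and $K=\{1,\ldots,k\}$. Unless stated otherwise, $E$ is the expectation over $\bx$ with $\Phi$ fixed. A centered Gaussian variable $g$ satisfies
\begin{equation}
\label{eq:abs}
E|g|=\gamma\,(Eg^2)^{1/2},\qquad \gamma=\sqrt{2/\pi},
\end{equation}
so the best $k$-term linear approximation errors are
\[
\sigma_k(\{\bx\})_1=E\|\bx_{K^C}\|_1=\gamma\sum_{n>k}\sqrt{\lambda_n}
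\qquad\text{and}\qquad
\sigma_k(\{\bx\})_2^2=E\|\bx_{K^C}\|_2^2=\sum_{n>k}\lambda_n .
\]

\subsection{Optimal Decoder}
\label{sec:decoder}

The decoder of Gaussian SCS is the conditional mean~\cite{Kay},
\begin{equation}
\label{eq:decoder}
\Delta(\Phi\bx)=E[\bx\mid\Phi\bx]=\bS\Phi^T(\Phi\bS\Phi^T)^{-1}\Phi\bx,
\end{equation}
with the inverse taken on the range of $\Phi\bS\Phi^T$ if that matrix is singular. Since $\Delta$ is linear, the error $\eta=\bx-\Delta(\Phi\bx)$ is a centered Gaussian vector. The next lemma contains everything else that is needed about it.

\begin{lemma}
\label{lem:error}
Let $\Phi$ be any sensing matrix. For every matrix $\bL$ with $N$ columns,
\begin{equation}
\label{eq:contract}
E\|\bL\eta\|_2^2\le E\|\bL\bx\|_2^2,\qquad\text{and in particular}\qquad E\,\eta[n]^2\le\lambda_n .
\end{equation}
For every index set $H$,
\begin{equation}
\label{eq:key}
E\|\Phi\eta_H\|_2^2=E\|\Phi\eta_{H^C}\|_2^2\le E\|\Phi\bx_{H^C}\|_2^2=\sum_{n\notin H}\lambda_n\|\phi_n\|_2^2 .
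\end{equation}
\end{lemma}

\begin{proof}
We have $\bL\eta=\bL\bx-E[\bL\bx\mid\Phi\bx]$. Subtracting a conditional expectation is an orthogonal projection in $L^2$, which gives~\eqref{eq:contract}. Taking $\bL=\Phi$ in the same identity gives $\Phi\eta=\bzero$, that is, $\Phi\eta_H=-\Phi\eta_{H^C}$. The inequality in~\eqref{eq:key} is~\eqref{eq:contract} for the linear map $\bz\mapsto\Phi\bz_{H^C}$, and the last equality holds because $\bS$ is diagonal.
\end{proof}

Inequality~\eqref{eq:contract} is the classical fact that conditioning reduces variance, and trading $\Phi\eta_H$ for $\Phi\eta_{H^C}$ is standard in CS~\cite{CRT,CDD,YS}. What saves work is to apply the first fact to the whole vector $\Phi\eta_{H^C}$. This replaces the correlated coordinates of the error with the independent coordinates of the signal, and all cross terms vanish.

\subsection{Performance Bounds}
\label{sec:bounds}

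A pair $(\Phi,\Delta)$ is called \textit{instance optimal in expectation} of order $k$ when its average error is at most a constant times the best $k$-term linear approximation error~\cite{YS}. This section derives that property from the linear RIP, and then derives the linear RIP for random matrices with $\mathcal{O}(k)$ rows.

\subsubsection{From Linear RIP to Instance Optimality}
The hypothesis on the sensing matrix is the one used by Yu and Sapiro.

\begin{definition}
Cut $\{1,\ldots,N\}$ into consecutive blocks of $d$ indices, the last one possibly shorter. The matrix $\Phi$ has the linear RIP of order $d$ with constant $\delta$ if
\begin{equation}
\label{eq:rip}
(1-\delta)\|\bz\|_2\le\|\Phi\bz\|_2\le(1+\delta)\|\bz\|_2
\end{equation}
for every $\bz$ supported in a single block.
\end{definition}

\begin{theorem}
\label{thm:rip}
Let $\bx\sim\mathcal{N}(\bzero,\bS)$, let $\Phi$ have the linear RIP of order $2k$ with constant $\delta<1$, and put $\rho=\frac{1+\delta}{1-\delta}$. Then the decoder~\eqref{eq:decoder} satisfies
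\begin{align}
E\|\bx-\Delta(\Phi\bx)\|_2^2&\le(1+\rho^2)\,\sigma_k(\{\bx\})_2^2,\label{eq:l2}\\
E\|\bx-\Delta(\Phi\bx)\|_1&\le(1+\rho/2)\,\sigma_k(\{\bx\})_1.\label{eq:l1}
\end{align}
\end{theorem}

\begin{proof}
If $2k\ge N$, then $\Phi$ is injective and $\eta=\bzero$. Otherwise let $H=\{1,\ldots,2k\}$ and $\tau=\sum_{n>2k}\lambda_n$. By~\eqref{eq:rip} and~\eqref{eq:key},
\begin{equation}
\label{eq:head}
(1-\delta)^2E\|\eta_H\|_2^2\le E\|\Phi\eta_H\|_2^2\le\sum_{n>2k}\lambda_n\|\phi_n\|_2^2\le(1+\delta)^2\tau .
\end{equation}
Thus $E\|\eta_H\|_2^2\le\rho^2\tau$. Since $E\|\eta_{H^C}\|_2^2\le\tau$ by~\eqref{eq:contract}, and $\tau\le\sigma_k(\{\bx\})_2^2$, we obtain~\eqref{eq:l2}.

For~\eqref{eq:l1}, apply~\eqref{eq:abs} to each coordinate of $\eta$. Using~\eqref{eq:contract} outside $K$ and the Cauchy--Schwarz inequality on $K\subset H$,
\[
E\|\eta_{K^C}\|_1\le\sigma_k(\{\bx\})_1,\qquad
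E\|\eta_K\|_1\le\gamma\big(kE\|\eta_H\|_2^2\big)^{1/2}\le\gamma\rho\sqrt{k\tau}.
\]
Finally, because the eigenvalues are sorted and $ab\le(a+b)^2/4$,
\begin{equation}
\label{eq:shift}
k\tau\le\Big(\sum_{k<m\le2k}\sqrt{\lambda_m}\Big)\Big(\sum_{n>2k}\sqrt{\lambda_n}\Big)\le\frac14\Big(\sum_{n>k}\sqrt{\lambda_n}\Big)^2,
\end{equation}
so that $\gamma\sqrt{k\tau}\le\frac12\sigma_k(\{\bx\})_1$.
\end{proof}

The constant $1+\rho/2$ replaces the $2(1+k^{1/2}\rho)$ of~\cite{YS}, and the decay of $E|\eta[n]|$ assumed in~\cite[Thm.~3]{YS} plays no role. Step~\eqref{eq:shift} is a standard estimate for sorted sequences, see~\cite[Thm.~2.5]{FR}. The MSE bound~\eqref{eq:l2} is not new as an inequality, since it also follows from~\cite[Thm.~9.1]{HMT} by the route described in the Introduction.

\subsubsection{From Random Matrices to Linear RIP}
Fix $0<\delta<1$. As in~\cite{BDDW,YS}, the random matrix $\Phi$, drawn independently of $\bx$, is only assumed to satisfy the concentration inequality at level $\delta/2$,
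\begin{equation}
\label{eq:conc}
\Pr\Big(\big|\|\Phi\bz\|_2^2-\|\bz\|_2^2\big|\ge\tfrac{\delta}{2}\|\bz\|_2^2\Big)\le2e^{-c_0M}
\qquad\text{for each fixed }\bz\ne\bzero,
\end{equation}
where $c_0=c_0(\delta/2)>0$. The next lemma passes from one vector to a whole subspace.

\begin{lemma}
\label{lem:probe}
Assume~\eqref{eq:conc}, and let $V\subset\mathbb{R}^N$ be a fixed subspace of dimension $d\ge1$. With probability at least $1-2\cdot3^de^{-c_0M}$, inequality~\eqref{eq:rip} holds for all $\bz\in V$.
\end{lemma}

\begin{proof}
Let $\bA$ be the symmetric operator on $V$ defined by $\bz^T\bA\bz=\|\Phi\bz\|_2^2-\|\bz\|_2^2$. If its operator norm satisfies $\|\bA\|\le\delta$, then~\eqref{eq:rip} holds on $V$. Call $\bz\in V$ \textit{distorted} if $|\bz^T\bA\bz|\ge\frac\delta2\|\bz\|_2^2$.

Suppose that $\|\bA\|>\delta$, and let $\bu$ be a unit eigenvector with eigenvalue $\pm\|\bA\|$. Then every $\bz\in V$ with $\|\bz-2\bu\|_2\le1$ is distorted. Indeed, with $s=\bu^T\bz$, expanding the square gives $4s\ge\|\bz\|_2^2+3\ge2\sqrt3\,\|\bz\|_2$, so $s^2\ge\frac34\|\bz\|_2^2$. As $\bA$ preserves the orthogonal complement of $\bu$,
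\[
|\bz^T\bA\bz|\ge\|\bA\|\,s^2-\|\bA\|\,(\|\bz\|_2^2-s^2)\ge\tfrac\delta2\|\bz\|_2^2 .
\]
This ball of radius $1$ fills a fraction $3^{-d}$ of the ball of radius $3$ centered at the origin of $V$. Draw $\bz$ uniformly from the latter, independently of $\Phi$. Conditioning on $\Phi$ for the first inequality and on $\bz$ for the second,
\[
3^{-d}\Pr(\|\bA\|>\delta)\le\Pr(\bz\text{ is distorted})\le2e^{-c_0M}.\qedhere
\]
\end{proof}

The factor $3^d$ replaces the $(12/\delta)^d$ of~\cite{BDDW}, quoted as~\cite[Thm.~4]{YS}. A covering proof constructs a net, counts its points by comparing volumes, takes a union bound over them, and extends the estimate from the net to the sphere. Here the volume comparison is applied directly to the distorted vectors. Averaging over test vectors instead of covering is the principle of the PAC-Bayesian method, used for sample covariance matrices in~\cite{Oliveira} and, with spherical caps, in~\cite{Mourtada}; see also~\cite{Bahmani}. Estimating a matrix norm with a random vector goes back at least to~\cite{Dixon}. Lemma~\ref{lem:probe} is an elementary form of these ideas, which needs neither relative entropy nor moment bounds.

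The first form of the main result follows.

\begin{theorem}
\label{thm:main}
Let $\bx\sim\mathcal{N}(\bzero,\bS)$, let $\Phi$ satisfy~\eqref{eq:conc}, and put $c_1=c_0/(2\log9)$ and $c_2=c_0/2$. If $k\le c_1M$, then with probability at least $1-2Ne^{-c_2M}$ the matrix $\Phi$ has the linear RIP of order $2k$ with constant $\delta$, and the bounds~\eqref{eq:l2} and~\eqref{eq:l1} hold.\footnote{The bounds hold for each matrix with the linear RIP, so they may be averaged over such matrices when a new one is drawn for each signal. The exceptional event cannot be included in that average in general. The first two columns of a Bernoulli matrix coincide with probability $2^{-M}$, and then $\bS=\mathrm{diag}(1,1,0,\ldots,0)$ gives a positive error although $\sigma_2(\{\bx\})_1=0$.}
\end{theorem}

\begin{proof}
There are at most $N$ blocks, each of size at most $2k$. By Lemma~\ref{lem:probe}, the linear RIP fails with probability at most $2N9^ke^{-c_0M}\le2Ne^{-c_2M}$. Theorem~\ref{thm:rip} gives the bounds.
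\end{proof}

Gaussian and Bernoulli matrices have independent entries, distributed as $\mathcal{N}(0,1/M)$ and uniformly on $\{\pm M^{-1/2}\}$ respectively. They are well known to satisfy~\eqref{eq:conc}. The usual calculation~\cite{Achlioptas} is included for completeness, and because it also removes the factor $N$.

\begin{corollary}
\label{cor:gb}
Gaussian and Bernoulli matrices, as well as their products $\Phi\bB$ with a fixed orthogonal matrix, satisfy~\eqref{eq:conc} with $c_0=\delta^2/32$. For these matrices, \eqref{eq:l2} and~\eqref{eq:l1} hold with probability at least $1-(2\cdot9^k+1)e^{-\delta^2M/32}$.
\end{corollary}

\begin{proof}
For a unit vector $\bz$, the variable $W=\|\Phi\bz\|_2^2$ is the mean of $M$ independent copies of $Z^2$, where $Z$ is either standard normal or a combination of independent signs with $EZ^2=1$. Expanding $Z^{2j}$ and comparing term by term shows that its even moments are at most those of a standard normal. Hence $Ee^{tZ^2}\le(1-2t)^{-1/2}$ for $0\le t\le\frac14$. For $t\le0$ we have $Ee^{tZ^2}\le1+t+\frac12t^2EZ^4\le1+t+\frac32t^2$. Both bounds are at most $e^{t+2t^2}$, so
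\begin{equation}
\label{eq:mgf}
E_\Phi\,e^{tM(W-1)}\le e^{2Mt^2},\qquad|t|\le\tfrac14 .
\end{equation}
Markov's inequality with $t=\pm\delta/8$ bounds each tail in~\eqref{eq:conc} by $e^{-\delta^2M/32}$.

The proof of Theorem~\ref{thm:rip} uses only~\eqref{eq:rip} on the first block and the last inequality in~\eqref{eq:head}. The former fails with probability at most $2\cdot9^ke^{-c_0M}$. The latter is trivial if $\tau=0$. Otherwise, by convexity of the exponential, the weighted mean $\sum_{n>2k}(\lambda_n/\tau)\|\phi_n\|_2^2$ satisfies~\eqref{eq:mgf} in place of $W$, so it exceeds $1+\delta/2$ with probability at most $e^{-c_0M}$.
\end{proof}

\subsection{Performance Bounds with RIP in Expectation}
\label{sec:expect}

For an arbitrary sensing matrix, Yu and Sapiro measure the action of $\Phi$ on the decoding error itself. In this section $\Phi$ is either fixed or drawn independently of $\bx$, and $\bar E$ averages over both $\bx$ and $\Phi$.

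\begin{definition}
The matrix $\Phi$ has the RIP in expectation in $K$ and in $K^C$, with constants $a_K>0$ and $b_K\ge0$, if
\begin{equation}
\label{eq:ripE}
\bar E\|\Phi\eta_K\|_2^2=a_K\bar E\|\eta_K\|_2^2
\qquad\text{and}\qquad
\bar E\|\Phi\eta_{K^C}\|_2^2=b_K\bar E\|\eta_{K^C}\|_2^2 .
\end{equation}
\end{definition}

These equations define $a_K$ and $b_K$ for any matrix, apart from degenerate cases that are also excluded in~\cite[Thm.~6]{YS}. As noted in~\cite{YS}, the constants are computable. For fixed $\Phi$, each term of~\eqref{eq:ripE} has the form $E\|\bL\eta\|_2^2=\mathrm{Tr}(\bL\Sigma_\eta\bL^T)$, where $\Sigma_\eta=\bS-\bS\Phi^T(\Phi\bS\Phi^T)^{-1}\Phi\bS$. The second form of the main result needs only Lemma~\ref{lem:error}.

\begin{theorem}
\label{thm:any}
Let $\bx\sim\mathcal{N}(\bzero,\bS)$, and let $\Phi$ be any sensing matrix, with $a_K$ and $b_K$ as in~\eqref{eq:ripE}. Then the decoder~\eqref{eq:decoder} satisfies
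\[
\bar E\|\bx-\Delta(\Phi\bx)\|_2^2\le(1+b_K/a_K)\,\sigma_k(\{\bx\})_2^2 .
\]
\end{theorem}

\begin{proof}
The two left sides in~\eqref{eq:ripE} are equal by~\eqref{eq:key}. Together with~\eqref{eq:contract}, this gives
\[
\bar E\|\eta\|_2^2=(1+b_K/a_K)\,\bar E\|\eta_{K^C}\|_2^2\le(1+b_K/a_K)\sum_{n>k}\lambda_n .\qedhere
\]
\end{proof}

The equality in this proof is the observation of~\cite[Thm.~6]{YS}. The inequality takes the place of the passage through an auxiliary decoder in~\cite[Thm.~2 and Cor.~2]{YS}, which costs a factor $4$. No further factor can be gained. For $N=2$, $k=1$, $\lambda_2>0$ and $\Phi=[1~~\beta]$ with $\beta\neq0$, one has $a_K=1$, $b_K=\beta^2$, and
\[
E\|\eta\|_2^2=(1+\beta^2)\,\frac{\lambda_1\lambda_2}{\lambda_1+\beta^2\lambda_2},
\]
which tends to the bound $(1+\beta^2)\lambda_2$ as $\lambda_1\to\infty$.

\section{Conclusion}

Both performance bounds of Yu and Sapiro for Gaussian SCS have been proved from two elementary lemmas, with fewer assumptions and smaller constants. The first lemma controls the error on the leading coordinates by the energy that the remaining coordinates of the signal put into the measurements. The second extends concentration from one vector to a subspace by testing the matrix on a random vector.

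For Gaussian mixtures, the bounds apply to each component when it is decoded with its own covariance. The effect of selecting the component from the measurements, which is studied mainly by simulation in~\cite{YS}, is a separate question and has not been addressed here.

\begin{thebibliography}{99}

\bibitem{Achlioptas}
D.~Achlioptas.
\newblock Database-friendly random projections: Johnson--Lindenstrauss with binary coins.
\newblock {\em J. Comput. System Sci.}, 66(4):671--687, 2003.

\bibitem{Bahmani}
S.~Bahmani.
\newblock Variational tail bounds for norms of random vectors and matrices.
\newblock arXiv:2503.17300, 2025.

\bibitem{BDDW}
R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin.
\newblock A simple proof of the restricted isometry property for random matrices.
\newblock {\em Constr. Approx.}, 28(3):253--263, 2008.

\bibitem{BMD}
C.~Boutsidis, M.~W. Mahoney, and P.~Drineas.
\newblock An improved approximation algorithm for the column subset selection problem.
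\newblock In {\em Proc. SODA}, 2009.

\bibitem{CEMT}
C.~Cama\~no, E.~N. Epperly, R.~A. Meyer, and J.~A. Tropp.
\newblock Faster linear algebra algorithms with structured random matrices.
\newblock arXiv:2508.21189, 2025.

\bibitem{CRT}
E.~J. Cand\`es, J.~Romberg, and T.~Tao.
\newblock Stable signal recovery from incomplete and inaccurate measurements.
\newblock {\em Comm. Pure Appl. Math.}, 59(8):1207--1223, 2006.

\bibitem{CDD}
A.~Cohen, W.~Dahmen, and R.~DeVore.
\newblock Compressed sensing and best $k$-term approximation.
\newblock {\em J. Amer. Math. Soc.}, 22(1):211--231, 2009.

\bibitem{Dixon}
J.~D. Dixon.
\newblock Estimating extremal eigenvalues and condition numbers of matrices.
\newblock {\em SIAM J. Numer. Anal.}, 20(4):812--814, 1983.

\bibitem{Donoho}
D.~L. Donoho.
\newblock Compressed sensing.
\newblock {\em IEEE Trans. Inform. Theory}, 52(4):1289--1306, 2006.

\bibitem{EKN}
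E.~N.~W. Epperly, D.~Kressner, and Y.~Nakatsukasa.
\newblock Randomized algorithms in numerical linear algebra for scientific computing.
\newblock arXiv:2610.38157, 2026.

\bibitem{EW}
E.~N. Epperly and R.~J. Webber.
\newblock Sharp analysis of sketched least squares and randomized low-rank approximation.
\newblock arXiv:2605.19096, 2026.

\bibitem{FR}
S.~Foucart and H.~Rauhut.
\newblock {\em A Mathematical Introduction to Compressive Sensing}.
\newblock Birkh\"auser, 2013.

\bibitem{Gittens}
A.~Gittens.
\newblock The spectral norm error of the na\"ive Nystr\"om extension.
\newblock arXiv:1110.5305, 2011.

\bibitem{HMT}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp.
\newblock Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions.
\newblock {\em SIAM Review}, 53(2):217--288, 2011.

\bibitem{Kay}
S.~M. Kay.
\newblock {\em Fundamentals of Statistical Signal Processing, Volume I: Estimation Theory}.
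\newblock Prentice Hall, 1993.

\bibitem{Mourtada}
J.~Mourtada.
\newblock Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices.
\newblock {\em Ann. Statist.}, 50(4), 2022. arXiv:1912.10754.

\bibitem{Oliveira}
R.~I. Oliveira.
\newblock The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties.
\newblock arXiv:1312.2903, 2013.

\bibitem{Woodruff}
D.~P. Woodruff.
\newblock Sketching as a tool for numerical linear algebra.
\newblock {\em Found. Trends Theor. Comput. Sci.}, 10(1--2):1--157, 2014.

\bibitem{YS}
G.~Yu and G.~Sapiro.
\newblock Statistical compressed sensing of Gaussian mixture models.
\newblock arXiv:1101.5785, 2011.

\end{thebibliography}

\end{document}
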